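# Proximal and Gradient Iterations of the Matrix Perspective Function Are Exactly Solvable

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which minimizer of the matrix perspective function is reached by iterating its proximity operator, and along which path. We find that the reflected proximity operator conserves a full symmetric matrix, so that iterated reflections converge from every input to an explicit matrix square root. A change of variables on the level sets of this invariant makes the softly clipped proximal point and gradient methods exactly linear, in every dimension and for every step size. Above the stability threshold this gives an exactly solvable model of the catapult effect with any number of interacting unstable directions. Its loss spikes are solitons: each keeps its one-dimensional shape and delays every later spike by an explicit amount. The same formulas bound the limits of the unclipped methods.

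## 1 Introduction

This paper concerns the dynamics generated by the matrix perspective function

$$
\phi(\Omega,\eta)=\begin{cases}\frac12\eta^T\Omega^\dagger\eta,&\Omega\succeq0,\ \eta\in\operatorname{ran}\Omega,\\ \infty,&\text{otherwise},\end{cases}
$$

where $\eta\in\mathbb R^p$ and $\Omega$ lies in the space $\mathbb S^p$ of symmetric matrices. Distances are measured by $(\|\Omega\|_F^2+\|\eta\|^2)^{1/2}$. It is convenient to put $b=\eta/\sqrt2$ and to write the point $z=(\Omega,\eta)$ also as the $p\times(p+1)$ matrix $[\Omega,b]$. A scalar added to a matrix stands for a multiple of the identity.

Won [18] reduced the evaluation of $\mathbf{prox}_{\gamma\phi}$ to a univariate root finding problem. One step is therefore already implicit, and one would not expect a formula for many steps. Convexity does not identify the limit either, since every $(\Omega,0)$ with $\Omega\succeq0$ is a minimizer. Nevertheless, for a starting point $z_0=(X,y)$, the limits are governed by the single family

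$$
\Psi(\sigma)=\sigma+\Big((X-\sigma)^2+\tfrac12yy^T\Big)^{1/2},\qquad\sigma\in\mathbb R. \tag{1}
$$

### 1.1 The iterations and their background

**Reflections** The Peaceman–Rachford, or implicit midpoint, iteration applies $\mathcal R_\gamma=2\,\mathbf{prox}_{\gamma\phi}-\mathrm{id}$ repeatedly. For a general nonsmooth convex function it need not converge. Symmetries are known to give gradient flows quadratic invariants [1]. Finite gradient steps break these invariants [10], while the midpoint rule preserves them for smooth vector fields [4].

**Clipped proximal and gradient steps** For $h>0$ and $\theta\in[0,1]$, consider

$$
z_{k+1}=z_k-h\,\operatorname{clip}\nabla\phi\big((1-\theta)z_k+\theta z_{k+1}\big),\qquad \operatorname{clip}G=\frac{G}{\sqrt{1+\|G\|_F^2}}. \tag{2}
$$

For $\theta=1$ this is the proximal point method with an adaptive step. For $\theta=0$ it is gradient descent with soft clipping, an instance of dual space preconditioning [14].

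**Catapults** Near a minimizer whose curvature exceeds $2/h$, gradient descent can produce a spike in the loss and then settle at a flatter minimizer [12]. Sufficient conditions for this effect appear in [15]. Order-of-magnitude bounds on the spikes, for up to two unstable directions, appear in [19]. For a single direction near the threshold, an averaged planar system predicts that the curvature is approximately reflected about $2/h$ [7]; see also [5]. Several directions have been treated perturbatively [3]. We know of no earlier example in which a catapult with arbitrarily many interacting directions is solved exactly.

**Riccati equations** Updating a matrix square root is a Riccati equation [17]. The recursion to which we reduce the above methods turns out to be the RADI iteration of Benner, Bujanović, Kürschner and Saak [2] for that equation. They prove that RADI is equivalent to the linear subspace iteration of [13]. Our Lemma 2 is an explicit diagonal form of that equivalence. What is new is its connection with first-order methods for $\phi$, and the consequences of this connection.

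### 1.2 Contributions

We 1) find a conservation law for $\mathcal R_\gamma$ and show that iterated reflections converge to $(\Psi(0),0)$ from every input; 2) solve (2) in closed form, obtaining the limit $\Psi(-h/2)$ for proximal steps and $\Psi(h/2)$ for gradient steps, and solve the gradient flow as well; 3) prove that a multidirectional catapult resolves into solitons with explicit pairwise delays; 4) bound the limits of the unclipped methods by members of the family (1).

## 2 Linearization of the proximity operator via a conservation law

In this section we pass from Won's characterization to coordinates in which a reflection is a diagonal multiplication.

Write $M=M_+-M_-$ for the decomposition of a symmetric matrix into its positive and negative parts, and $|M|=M_++M_-$. Let $e$ be the last coordinate vector of $\mathbb R^{p+1}$. We use [18, Theorem 1] in the following form. For every $z=[X,b]$ and $\gamma>0$, there is $t\in\mathbb R$ such that

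$$
M=\begin{bmatrix}X&b\\ b^T&t\end{bmatrix}\quad\text{satisfies}\quad e^TM_-e=\gamma, \tag{3}
$$

and $\mathbf{prox}_{\gamma\phi}(z)$ consists of the first $p$ rows of $M_+$. (For $\gamma=1$, negate Won's matrix and conjugate it by $\operatorname{diag}(I,-1)$. Other values of $\gamma$ follow by homogeneity.)

Consequently $\mathcal R_\gamma(z)$ consists of the first $p$ rows of $2M_+-M=|M|$. The leading blocks of $|M|^2=M^2$ show that *$\mathcal R_\gamma$ conserves $X^2+bb^T$*.

We now parametrize the level sets of this invariant. For later use we allow pairs $[A,B]$ with $A\in\mathbb S^p$ and $B\in\mathbb R^{p\times m}$. Call a pair *regular* if $B^T$ annihilates no eigenvector of $A$ with nonpositive eigenvalue. Almost every pair is regular, and so is every pair with $A\succ0$. For $S\succ0$, put

$$
\mathcal M_S=\{[A,B]:A^2+BB^T=S^2,\ S+A\succ0\}.
$$

For $C\in\mathbb R^{p\times m}$, let $N$ be the unique solution of $SN+NS=I+CC^T$. It is positive definite. Define

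$$
\Phi_S(C)=[N^{-1}-S,\ N^{-1}C].
$$

This map is smooth and explicit, with $\Phi_S(0)=[S,0]$. Indeed, if $S=\operatorname{diag}(\kappa_1,\dots,\kappa_p)$, then

$$
N_{ij}=\frac{\delta_{ij}+(CC^T)_{ij}}{\kappa_i+\kappa_j}. \tag{4}
$$

**Lemma 1.** *The map $\Phi_S$ is a bijection from $\mathbb R^{p\times m}$ onto $\mathcal M_S$, with inverse $C=(S+A)^{-1}B$. A pair is regular if and only if it lies in some $\mathcal M_S$.*

*Proof.* With $P=S+A$, the equation $A^2+BB^T=S^2$ reads

$$
SP+PS=P^2+BB^T. \tag{5}
$$

For $P\succ0$, multiplying by $P^{-1}$ on both sides turns (5) into the defining equation of $N=P^{-1}$, with $C=P^{-1}B$. This step is reversible, which proves the first claim.

Let $[A,B]$ be regular and $S=(A^2+BB^T)^{1/2}$. Then $\ker S=\ker A\cap\ker B^T=\{0\}$. Operator monotonicity of the square root gives $S\succeq|A|$, so $P\succeq0$. If $Px=0$, then (5) gives first $B^Tx=0$ and then $PSx=0$. A nonzero $\ker P$ would thus contain an eigenvector of $S$. This would be an eigenvector of $A$ with negative eigenvalue, annihilated by $B^T$, contrary to regularity.

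Conversely, if $Ax=-\alpha x$ and $B^Tx=0$ with $\alpha\ge0$ and $x\neq0$, then $Sx=\alpha x$, and $P$ is singular. □

For $a>0$ with $A+a$ nonsingular, define

$$
T_a[A,B]=[A+V\Gamma V^T,\ B-V\Gamma],\qquad V=(A+a)^{-1}B,\quad\Gamma=2a(I+V^TV)^{-1}. \tag{6}
$$

This is a RADI step, and part (i) below is the residual factorization of [2, Proposition 1]. A direct proof of both parts is in the Supplement. Let $r_a(\kappa)=(\kappa-a)/(\kappa+a)$.

**Lemma 2.** *(i) $T_a$ conserves $A^2+BB^T$. (ii) Whenever the left side is defined, $T_a\Phi_S(C)=\Phi_S(r_a(S)C)$.*

Return to (3), with $z$ regular, and let $-a<0$ be an eigenvalue of $M$. By regularity, an associated eigenvector has nonzero last entry. Scale it to $u=(v^T,-1)^T$, so that $(X+a)v=b$. The matrix $X+a$ is nonsingular, because a null vector would be orthogonal to $b$.

The matrix $M+2a\,uu^T/\|u\|^2$ has this eigenvalue replaced by $a$, and its first $p$ rows are $T_az$. By Lemmas 1 and 2, $T_az$ is again regular. We can therefore reach $|M|$ by changing the sign of one negative eigenvalue at a time. This proves part (a) of the following theorem.

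**Theorem 1.** *Let $z_0=(X,y)\in\mathbb S^p\times\mathbb R^p$ and $S=(X^2+\frac12yy^T)^{1/2}$.*

*(a) Every reflection conserves $S$. If $z_0=\Phi_S(c)$ is regular and $-a_1,\dots,-a_l$ are the negative eigenvalues of $M$ in (3), then*

$$
\mathbf{prox}_{\gamma\phi}(z_0)=\tfrac12\Phi_S(c)+\tfrac12\Phi_S\big(r_{a_1}(S)\cdots r_{a_l}(S)\,c\big).
$$

*(b) For every $z_0$, and all step sizes $\gamma_k$ in a compact subset of $(0,\infty)$, the iterates $z_{k+1}=\mathcal R_{\gamma_k}(z_k)$ converge at a geometric rate to $(S,0)$.*

*Proof of (b).* Write $z_k=[\Omega_k,b_k]$. For $k\ge1$ we have $\Omega_k\succeq0$, since it is a principal block of some $|M|$. By interlacing and (3), the next bordered matrix has exactly one negative eigenvalue $-a_k$. Since $\Omega_k+a_k\succ0$, the computation above applies and gives

$$
z_{k+1}=T_{a_k}z_k,\qquad a_k=\gamma_k(1+\|v_k\|^2),\qquad \|v_k\|\le\|b_k\|/a_k\le\|S\|_2/\gamma_k .
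$$

Hence the $a_k$ stay in a compact subset of $(0,\infty)$.

By conservation, $\Omega_k$ and $b_k^T$ vanish on $\ker S$, so we may restrict to $\operatorname{ran}S$. There $S+\Omega_k\succ0$, and Lemma 2 applies. The norms $\|r_{a_k}(S)\|_2$ are bounded by a constant less than $1$. The coordinates of $z_k$ therefore tend to $0$ geometrically. □

## 3 Exact solution of clipped proximal and gradient methods

The multiplier in Theorem 1 depends on the current point. We now show that clipping removes this dependence.

The argument also covers $\phi(\Omega,Y)=\frac12\mathbf{Tr}(Y^T\Omega^{-1}Y)$ with $Y=\sqrt2B\in\mathbb R^{p\times m}$. For $\Omega\succ0$, arrange the gradient as the $p\times(p+m)$ matrix

$$
G=(\nabla_\Omega\phi\ \ \nabla_Y\phi)=(-VV^T\ \ \sqrt2\,V),\qquad V=\Omega^{-1}B,
$$

and set $\operatorname{clip}G=(I+GG^T)^{-1/2}G$. For $m=1$ the matrix $G$ has rank at most one, so this agrees with (2). For $m>1$ it is a smoothed form of the orthogonalized gradient used by Muon [8]. In (1), read $B_0B_0^T$ for $\frac12yy^T$.

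The square root in the clipping disappears, because

$$
I+GG^T=(I+VV^T)^2. \tag{7}
$$

**Theorem 2.** *Let $z_0=[X,B_0]$ with $X\succ0$, and let $h>0$, $\theta\in[0,1]$ and $\sigma=(\frac12-\theta)h$. Then (2) determines a unique sequence $z_k=[\Omega_k,B_k]$, and it conserves*

$$
K_\sigma(z)=(\Omega-\sigma)^2+BB^T.
$$

*Suppose $[X-\sigma,B_0]$ is regular. Put $S=K_\sigma(z_0)^{1/2}$ and $C_0=(S+X-\sigma)^{-1}B_0$. Then for all $k\ge0$,*

$$
[\Omega_k-\sigma,\ B_k]=\Phi_S\big(r_{h/2}(S)^k\,C_0\big). \tag{8}
$$

*In particular, $z_k$ converges at a geometric rate to $(\Psi(\sigma),0)$, however large $h$ is.*

*Proof.* Let $V$ be the value of $\Omega^{-1}B$ at the point where the gradient is evaluated, and let $\Gamma=h(I+V^TV)^{-1}$. By (7) and the identity $(I+VV^T)^{-1}V=V(I+V^TV)^{-1}$, the step is

$$
\Omega_{k+1}=\Omega_k+V\Gamma V^T,\qquad B_{k+1}=B_k-V\Gamma .
$$

In particular, $\Omega$ stays positive definite. The condition defining $V$ is

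$$
(\Omega_k+\theta V\Gamma V^T)V=B_k-\theta V\Gamma .
$$

Since $\Gamma(I+V^TV)=h$, this is equivalent to the linear equation

$$
(\Omega_k+\theta h)V=B_k. \tag{9}
$$

So the step exists and is unique. As $\Omega_k+\theta h=(\Omega_k-\sigma)+h/2$, the step acts on $[\Omega_k-\sigma,B_k]$ as $T_{h/2}$. Lemmas 1 and 2 give conservation and (8). Convergence follows from $\|r_{h/2}(S)\|_2<1$. □

**Remark 1.** Regularity is automatic when $\sigma<\lambda_{\min}(X)$, and hence whenever $\theta\ge1/2$. If it fails, apply the theorem on the smallest $X$-invariant subspace containing $\operatorname{ran}B_0$. The pair is regular there, and nothing moves on the orthogonal complement.

**Corollary 1.** *Let $m=1$, $X\succ0$ and $z_0=\Phi_S(c_0)$, where $S=\Psi(0)$. The gradient flow $\dot z=-\nabla\phi(z)$ from $z_0$ is given parametrically, for $s\ge0$, by*

$$
[\Omega,b]=\Phi_S(e^{-sS^{-1}}c_0),\qquad t=s-\mathbf{Tr}(\Omega-X).
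$$

*Proof.* Differentiate Lemma 2(ii) at $a=0$. This shows that, wherever $\Omega\succ0$, the curve has $s$-derivative $[vv^T,-v]/(1+\|v\|^2)$ with $v=\Omega^{-1}b$. Thus $\Omega\succeq X$ throughout, and $dt/ds=1/(1+\|v\|^2)$. Since $\|v\|\le\|S\|_2/\lambda_{\min}(X)$, the time $t$ ranges over $[0,\infty)$. Finally, $dz/dt=[vv^T,-v]=-\nabla\phi(z)$. □

**Computational remarks** By (9), a clipped proximal step needs one linear solve and no root finding. By (4) and (8), any iterate can be obtained directly from one spectral decomposition and two inversions.

## 4 Applications

Throughout this section $m=1$.

### 4.1 Loss spikes are solitons

At a minimizer $(X,0)$ with $X\succ0$, the nonzero Hessian eigenvalues are those of $X^{-1}$. An eigenvalue $x$ of $X$ is therefore unstable for gradient descent if $x<h/2$. As $y\to0$, the limit $\Psi(h/2)$ tends to $h/2+|X-h/2|$. Stable curvatures are thus unchanged, and each unstable curvature $\lambda$ is replaced by $\lambda'$, where

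$$
\frac1\lambda+\frac1{\lambda'}=h. \tag{10}
$$

This law holds at any distance from the threshold.

The path to the limit also has a recognizable form. In an eigenbasis of $S$, put $r_j=r_{h/2}(\kappa_j)$ and $C_0=(c_j)$. By Cauchy's determinant formula, the matrix $N_k$ in (8) satisfies

$$
\det(2SN_k)=\sum_{J\subseteq\{1,\dots,p\}}\ \prod_{j\in J}c_j^2r_j^{2k}\prod_{\substack{i,j\in J\\ i<j}}\Big(\frac{\kappa_i-\kappa_j}{\kappa_i+\kappa_j}\Big)^2 .
$$

This is the $p$-soliton tau function of the Korteweg–de Vries equation [6, 9]. The next theorem shows that the iterates behave accordingly.

**Theorem 3.** *Run (2) with $\theta=0$ from $[X,\epsilon\beta]$, where $X=\operatorname{diag}(x_1,\dots,x_p)\succ0$. Assume that the numbers $\kappa_j=|x_j-h/2|$ are positive and distinct. Let $x_1<\dots<x_q$ be the entries below $h/2$, and assume $\beta_1,\dots,\beta_q\ne0$. For $j\le q$, put*

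$$
\xi_j(k)=\frac{\epsilon\beta_j}{2\kappa_j}\Big(1-\frac h{x_j}\Big)^k\ \prod_{i<j}\frac{\kappa_j-\kappa_i}{\kappa_j+\kappa_i}.
$$

*Then as $\epsilon\downarrow0$, uniformly over all $k\ge0$,*

$$
\Omega_k=X+\sum_{j\le q}\frac{2\kappa_j\xi_j^2}{1+\xi_j^2}\,e_je_j^T+o(1),\qquad
b_k=\sum_{j\le q}\frac{2\kappa_j\xi_j}{1+\xi_j^2}\,e_j+o(1), \tag{11}
$$

$$
\phi(z_k)=\sum_{j\le q}\frac{(h-2x_j)^2\,\xi_j^2}{(1+\xi_j^2)\big(x_j+(h-x_j)\xi_j^2\big)}+o(1), \tag{12}
$$

*where $e_j$ is the $j$th coordinate vector.*

The proof is in the Supplement. Each summand in (11) is an exact trajectory of the problem with $p=1$. The loss is a train of $q$ separate spikes, and the profile of the $j$th has height $(\sqrt{h-x_j}-\sqrt{x_j})^2$. The $j$th direction is halfway through its transition, meaning $|\xi_j|=1$, at time

$$
k_j=\frac1{\log(h/x_j-1)}\left(\log\frac{h-2x_j}{\epsilon|\beta_j|}+\sum_{i<j}\log\frac{h-x_i-x_j}{x_j-x_i}\right).
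$$

The first term is what that direction would do alone. The sum is the entire effect of the other directions in the limit. Each earlier spike contributes a positive delay, the delays add, and the profiles are unchanged. Stable directions contribute nothing.

### 4.2 Methods without clipping

An unclipped step is a clipped step with a state-dependent $h$. This observation leads to the following bounds, also proved in the Supplement.

**Theorem 4.** *Let $z_0=[X,b_0]$ with $X\succ0$, and let $\gamma>0$.*

*(a) The iterates $z_{k+1}=\mathbf{prox}_{\gamma\phi}(z_k)$ converge to a point $(\Omega_\infty,0)$ with*

$$
\Psi(-L\gamma/2)\preceq\Omega_\infty\preceq\Psi(-\gamma/2),\qquad L=1+\|X^{-1}b_0\|^2 .
$$

*(b) The iterates $z_{k+1}=z_k-\gamma\nabla\phi(z_k)$ converge to a minimizer $(\Omega_\infty,0)$, for every $\gamma$. For almost every $z_0$, we have $\Omega_\infty\succeq\Psi(\gamma/2)$.*

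*(c) In (b), suppose $\lambda_{\min}(X)\ge(1-\delta)\gamma/2$ and $\|b_0\|\le\delta\gamma/2$, where $0<\delta\le1/(7p)$. Then $\Omega_\infty\preceq\Psi\big((1+7p\delta^2)\gamma/2\big)$.*

As $b_0\to0$, the gap between the bounds in (b) and (c) tends to at most $7p\delta^2\gamma$ in operator norm, while the catapult itself has size of order $\delta\gamma$. Near the threshold, ordinary gradient descent therefore obeys (10) to first order, in all unstable directions at once.

## 5 Discussion

The bordered matrix that makes one proximal step computable also determines the long-run behavior of these methods, through the identity $|M|^2=M^2$. The exact formulas concern $\phi$ alone, with the clipping threshold in (2). We make no claim for composite objectives or neural networks. They do provide a test case, in any dimension, for approximate theories of large step sizes. A natural next question is what survives when a multiple of $\mathbf{Tr}\,\Omega$ is added, as in the scaled lasso, since that term keeps driving the curvature back above the threshold.

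## References

[1] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.

[2] P. Benner, Z. Bujanović, P. Kürschner, J. Saak. RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations. *Numer. Math.* 138, 2018.

[3] R. Berthier. The multiple timescales of gradient descent on the edge of stability: a perturbative derivation of the central flow. arXiv:2609.01034, 2026.

[4] G. J. Cooper. Stability of Runge–Kutta methods for trajectory problems. *IMA J. Numer. Anal.* 7, 1987.

[5] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.

[6] R. Hirota. Exact solution of the Korteweg–de Vries equation for multiple collisions of solitons. *Phys. Rev. Lett.* 27, 1971.

[7] T. Hofmann. The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.

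[8] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Online note, 2024.

[9] I. Kay, H. E. Moses. Reflectionless transmission through dielectrics and scattering potentials. *J. Appl. Phys.* 27, 1956.

[10] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.

[11] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[12] A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.

[13] Y. Lin, V. Simoncini. A new subspace iteration method for the algebraic Riccati equation. *Numer. Linear Algebra Appl.* 22, 2015.

[14] C. J. Maddison, D. Paulin, Y. W. Teh, A. Doucet. Dual space preconditioning for gradient descent. *SIAM J. Optim.* 31, 2021.

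[15] D. Meltzer, M. Chen, J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737, 2023.

[16] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14, 1976.

[17] S. Shmueli, P. Drineas, H. Avron. Low-rank updates of matrix square roots. *Numer. Linear Algebra Appl.* 31, 2024.

[18] J.-H. Won. Proximity operator of the matrix perspective function and its applications. *NeurIPS*, 2020.

[19] L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Quadratic models for understanding catapult dynamics of neural networks. *ICLR*, 2024.

# Supplement

## A Proofs

### A.1 Proof of Lemma 2

Write $[A',B']=T_a[A,B]$ and $D=V\Gamma V^T$. From (6),

$$
AV=B-aV,\qquad A'V=B-aV+V\Gamma V^TV=B'+aV .
$$

Therefore

$$
A'^2-A^2=A'D+DA=B'\Gamma V^T+V\Gamma B^T=BB^T-B'B'^T,
$$

where the last equality uses $V\Gamma=B-B'$. This proves (i).

For (ii), let $[A,B]=\Phi_S(C)$, and put

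$$
P=S+A,\qquad Q=(S+a)^{-1}C,\qquad W=I-B^TQ.
$$

Since $S^2=A^2+BB^T$, we have $PS=AP+BB^T$. Thus

$$
B=P(S+a)Q=(A+a)PQ+BB^TQ,
$$

which gives $PQ=VW$.

Let $C'=r_a(S)C=(S-a)Q=C-2aQ$. Using $S-a=P-(A+a)$,

$$
V^TC'=V^TVW-B^TQ=(I+V^TV)W-I .
$$

It follows that

$$
(S+A')C'=PC'+V\Gamma V^TC'=(B-2aVW)+(2aVW-V\Gamma)=B'.
$$

Also $S+A'=P+D\succ0$. By (i) and Lemma 1, $[A',B']=\Phi_S(C')$. □

### A.2 Proof of Theorem 3

Put $t_{ji}=(\kappa_j-\kappa_i)/(\kappa_j+\kappa_i)$. We first describe what happens when some coordinates tend to infinity.

**Lemma A.1.** *Consider a sequence of diagonal matrices $S$ converging to $\operatorname{diag}(\kappa_j)$, with the $\kappa_j$ positive and distinct. Consider also a sequence of vectors $c$ with $|c_i|\to\infty$ for $i\in H$, and $c_j\to\bar c_j\in\mathbb R$ for $j$ in the complement $F$ of $H$. For $j\in F$ let*

$$
\tilde c_j=\bar c_j\prod_{i\in H}t_{ji},
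$$

*and let $\tilde N$ be the matrix (4) on $F$ formed from $\tilde c$. Then $N^{-1}$ and $N^{-1}c$ converge to $\tilde N^{-1}$ and $\tilde N^{-1}\tilde c$, padded with zeros.*

*Proof.* Let $D$ be diagonal with entries $c_i$ on $H$ and $1$ on $F$. Then $D^{-1}$ tends to the coordinate projector $\Pi$ onto $F$. Moreover, $D^{-1}c\to u$, where $u=1$ on $H$ and $u=\bar c$ on $F$, and

$$
D^{-1}ND^{-1}\to\bar N,\qquad\bar N_{jl}=\frac{\Pi_{jl}+u_ju_l}{\kappa_j+\kappa_l}.
$$

Both summands of $\bar N$ are positive semidefinite. The first forces a null vector to be supported on $H$, where the second is a positive definite Cauchy matrix. So $\bar N\succ0$, and

$$
N^{-1}\to\Pi\bar N^{-1}\Pi,\qquad N^{-1}c\to\Pi\bar N^{-1}u.
$$

Eliminate an index $i\in H$ from the system $\bar Nw=u$. The identities

$$
\frac1{\kappa_j+\kappa_l}-\frac{2\kappa_i}{(\kappa_j+\kappa_i)(\kappa_l+\kappa_i)}=\frac{t_{ji}t_{li}}{\kappa_j+\kappa_l},\qquad 1-\frac{2\kappa_i}{\kappa_j+\kappa_i}=t_{ji}
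$$

show that the reduced system has the same form, with $u_j$ replaced by $t_{ji}u_j$. The remaining entries of $u$ on $H$ stay nonzero. After all of $H$ is eliminated, the Schur complement is $\tilde N$ and the right side is $\tilde c$. □

*Proof of Theorem 3.* We begin with the initial coordinates. Let $A=X-h/2$, $J=\{1,\dots,q\}$ and $J'=\{q+1,\dots,p\}$. The pair $[A,\epsilon\beta]$ is regular. The square root is analytic at $A^2\succ0$, so

$$
S=|A|+\epsilon^2E+O(\epsilon^4),\qquad E_{ij}=\frac{\beta_i\beta_j}{\kappa_i+\kappa_j}.
$$

The blocks of $P=S+A$ are therefore

$$
P_{JJ}=\epsilon^2E_{JJ}+O(\epsilon^4),\qquad P_{JJ'}=O(\epsilon^2),\qquad P_{J'J'}=2A_{J'J'}+O(\epsilon^2),
$$

and $E_{JJ}\succ0$. Block elimination in $Pc=\epsilon\beta$ gives

$$
c_J=\epsilon^{-1}E_{JJ}^{-1}\beta_J+O(\epsilon),\qquad c_{J'}=O(\epsilon).
$$

Now consider the partial fraction expansion

$$
\prod_{i\in J}\frac{\zeta-\kappa_i}{\zeta+\kappa_i}=1-\sum_{j\in J}\frac{w_j}{\zeta+\kappa_j},\qquad w_j=2\kappa_j\prod_{i\in J\setminus\{j\}}t_{ji}^{-1}.
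$$

Evaluating it at $\zeta=\kappa_i$ for each $i\in J$ shows that $(E_{JJ}^{-1}\beta_J)_j=w_j/\beta_j$.

Because the $\kappa_j$ are distinct, $S$ has eigenvalues $\kappa_j+O(\epsilon^2)$ and an orthogonal eigenvector matrix $I+O(\epsilon^2)$. Passing to this basis preserves the above expansions of $c$. It changes the iterates by $o(1)$ uniformly in $k$, since conservation keeps them bounded. We work in this basis.

For $j\le q$ we have $r_{h/2}(\kappa_j)=1/g_j$, where $g_j=1-h/x_j<-1$. By (8), the coordinates of the $k$th iterate are

$$
c_j(k)=\frac{w_j}{\epsilon\beta_j}\big(1+O(\epsilon^2)\big)\Big(\frac{1+O(\epsilon^2)}{g_j}\Big)^k\quad(j\le q),\qquad c_j(k)=O(\epsilon)\quad(j>q), \tag{A.1}
$$

with constants independent of $k$.

To prove (11) uniformly, it suffices to show that every sequence $(\epsilon_n,k_n)$ with $\epsilon_n\to0$ has a subsequence along which the error vanishes. Choose a subsequence along which $k_n/\log(1/\epsilon_n)\to T\in[0,\infty]$ and every $\xi_j$ converges in $[-\infty,\infty]$. The numbers $T_j=1/\log|g_j|$ are strictly increasing in $j\le q$. By (A.1):

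- If $T<T_j$, then $\xi_j\to0$ and $|c_j|\to\infty$.
- If $T>T_j$, then $|\xi_j|\to\infty$ and $c_j\to0$.
- If $T=T_j$, then $k_n\epsilon_n^2\to0$, so $c_j\xi_j\to\prod_{j<i\le q}t_{ji}^{-1}$.

Apply Lemma A.1 with $H=\{i\le q:\xi_i\to0\}$. At most one $\xi_j$ has a finite nonzero limit $\xi$. If there is one, then $H=\{j+1,\dots,q\}$ and $\tilde c=e_j/\xi$. Otherwise $\tilde c=0$. In both cases $\tilde N$ is diagonal.

Hence $N^{-1}$ tends to a diagonal matrix. Its entries are $\lim 2\kappa_j\xi_j^2/(1+\xi_j^2)$ for $j\le q$, and $2\kappa_j$ for $j>q$. Likewise, the entries of $N^{-1}c$ tend to $\lim2\kappa_j\xi_j/(1+\xi_j^2)$ for $j\le q$, and to $0$ for $j>q$. Since $\Omega_k=h/2-S+N^{-1}$ and $b_k=N^{-1}c$, this proves (11).

The iterates and their approximations lie in a compact subset of $\{\Omega\succeq X\}$, on which $\phi$ is uniformly continuous. Substituting (11) into $\phi=b^T\Omega^{-1}b$ gives (12). □

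### A.3 Proof of Theorem 4

By (3), a proximal step adds a principal block of $M_-$ to $\Omega$, so it stays where $\phi$ is smooth. Both methods therefore take the form

$$
\Omega_{k+1}=\Omega_k+\gamma v_kv_k^T,\qquad b_{k+1}=b_k-\gamma v_k .
$$

Here $v_k$ is $\Omega^{-1}b$ evaluated at $z_{k+1}$ in (a), and at $z_k$ in (b). This is a step of (2) with $h=\gamma(1+\|v_k\|^2)$. By Theorem 2 it conserves $K_{\sigma_k}$, where

$$
\sigma_k=\mp\tfrac\gamma2(1+\|v_k\|^2),
$$

with the minus sign in (a) and the plus sign in (b). Hence for every $\sigma$,

$$
K_\sigma(z_{k+1})-K_\sigma(z_k)=2\gamma(\sigma_k-\sigma)\,v_kv_k^T. \tag{A.2}
$$

Suppose $z_k\to(\Omega_\infty,0)$. Summing (A.2) and taking square roots gives

$$
\begin{aligned}
\sigma\ge\sup\nolimits_k\sigma_k\ &\Longrightarrow\ \Omega_\infty\preceq\Psi(\sigma),\\
\sigma\le\inf\nolimits_k\sigma_k\ \text{ and }\ \Omega_\infty\succeq\sigma\ &\Longrightarrow\ \Omega_\infty\succeq\Psi(\sigma).
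\end{aligned} \tag{A.3}
$$

**(a)** The proximal point method converges to a minimizer of any closed proper convex function that has one [16]. Monotonicity of $\nabla\phi$ gives

$$
\langle\nabla\phi(z_k)-\nabla\phi(z_{k+1}),\ \nabla\phi(z_{k+1})\rangle\ge0,
$$

so the gradient norms are nonincreasing. By (7), $1+\|v_k\|^2\le L$. Now apply (A.3).

**(b)** Call step $k$ *sharp* if $v_k^T\Omega_kv_k<\gamma\|v_k\|^2$. At such a step, the Cauchy–Schwarz inequality gives $\|\Omega_k^{-1}v_k\|\ge\|v_k\|/\gamma$. The Sherman–Morrison formula then yields

$$
\mathbf{Tr}\,\Omega_k^{-1}-\mathbf{Tr}\,\Omega_{k+1}^{-1}\ge\frac{\gamma^{-1}\|v_k\|^2}{1+\gamma\|X^{-1}\|_2\|v_k\|^2}.
$$

Since $\mathbf{Tr}\,\Omega_k^{-1}$ is positive and nonincreasing, $\|v_k\|^2$ is summable over the sharp steps. Next,

$$
\|b_{k+1}\|^2-\|b_k\|^2=\gamma^2\|v_k\|^2-2\gamma v_k^T\Omega_kv_k .
$$

This is at most $\gamma^2\|v_k\|^2$ at sharp steps, and at most $-\gamma^2\|v_k\|^2$ at the others. As $\|b_k\|^2\ge0$, we get $\sum_k\|v_k\|^2<\infty$. So $\Omega_k$ converges, and $b_k=\Omega_kv_k\to0$.

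By (A.3), it remains to show that $\Omega_\infty\succeq\gamma/2$ for almost every $z_0$. We use the usual avoidance argument (cf. [11]), in a form that does not need invertibility.

Let $f=\mathrm{id}-\gamma\nabla\phi$, and consider a fixed point with $0<\lambda_{\min}(\Omega)<\gamma/2$. The Jacobian of $f$ there is symmetric. For some $\tau>0$, it expands a nonzero subspace $U$ by a factor of at least $1+4\tau$, and it is nonexpansive on $U^\perp$. Take an open ball about the fixed point on which the Jacobian differs from this one by at most $\tau$ in operator norm.

Suppose two orbits stay in the ball, and their difference $d\ne0$ satisfies $\|d_U\|\ge\|d_{U^\perp}\|$. Then the next difference $d'$ satisfies

$$
\|d'_U\|\ge(1+2\tau)\|d_U\|\ge\|d'_{U^\perp}\|.
$$

The differences would then grow without bound, a contradiction. So the points whose orbits stay in the ball lie on a Lipschitz graph over $U^\perp$, which is a null set. Countably many such balls cover all these fixed points.

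Finally, $f$ is analytic on the connected set $\{\Omega\succ0\}$. Its Jacobian determinant equals $\det(I-\gamma\Omega^{-1})$ at $(\Omega,0)$, so it is nonzero almost everywhere. Preimages of null sets under $f$ are therefore null, which proves the claim.

**(c)** Let $\sigma=(1+7p\delta^2)\gamma/2$, which is at most $(1+\delta)\gamma/2$. We show by induction that $\sigma_k\le\sigma$ for all $k$.

Assume this for all earlier steps. Then (A.2) gives $\mathbf{Tr}\,K_\sigma(z_k)\le\mathbf{Tr}\,K_\sigma(z_0)$. Since $\Omega_k\succeq X$, we also have $\|(\Omega_k-\sigma)_+\|_F\ge\|(X-\sigma)_+\|_F$. Therefore

$$
\|b_k\|^2\le\|b_0\|^2+\|(X-\sigma)_-\|_F^2\le(1+4p)\,\delta^2\gamma^2/4 .
$$

It follows that $\|v_k\|^2\le5p\delta^2/(1-\delta)^2\le7p\delta^2$, that is, $\sigma_k\le\sigma$. The first implication in (A.3) completes the proof. □
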